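# Scalarization of approximate solutions of vector variational inequalities on bounded nonconvex sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the closed bounded subsets of a Banach space on which the ε-solutions of every weak vector variational inequality with $m$ criteria can be scalarized linearly. Here $2\le m<\infty$, and the ordering cone is pointed and has interior points. Exact solutions suffice to test this property on all such sets if and only if the space has the Radon–Nikodým property. A compact set with this property and of affine dimension $n\ge2$ embeds topologically in the sphere $S^k$ only if $k\ge\min\{n-1,2m-1\}$, and this bound is sharp.

**Keywords** Vector variational inequality · Approximate solution · Scalarization · Radon–Nikodým property · Skeleton

**Mathematics Subject Classification** 49J40 · 90C29 · 46B22 · 52A07

## 1 Introduction

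Linear scalarization reduces a vector variational inequality to a family of scalar ones. Yang and Zheng [17] introduced ε-solutions on a closed, possibly nonconvex, feasible set $A$. They proved that an ε-solution $a$ solves a scalar inequality up to an error $r_0\varepsilon$, provided that the operator $F(a)$ is cone convex-like on $A$. This hypothesis involves the unknown point $a$. It is therefore natural to ask on which sets $A$ the conclusion holds for every $F$.

Convex-likeness and its relaxations are the usual sufficient conditions for scalarization, see Refs. [7,14]. Its relation to scalarization in quadratic problems is studied in Ref. [9], and topological sufficient conditions for hidden convexity are given in Ref. [8]. Necessary conditions are known for sets with convex projections: a nonconvex compact subset of $R^n$ whose $m$-dimensional projections are all convex contains an $(m-1)$-sphere [10], and Ref. [4] treats closed sets.

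We answer the question for closed bounded sets and a pointed cone with interior in an $m$-dimensional space, $2\le m<\infty$. The answer depends on the cone only through $m$ (Theorem 3.1). For a compact set of affine dimension at least $m$, it says that the set contains the $(m-1)$-skeleton of its closed convex hull. On such sets the conclusion of Yang and Zheng holds for all $F$ only if their hypothesis does. We next show that the exact and approximate forms of the question agree on all closed bounded sets precisely in spaces with the Radon–Nikodým property (Theorem 3.2).

Finally, we find the least number of continuous parameters, global or local, that can describe a compact set admitting scalarization (Theorem 3.3). No smoothness is assumed. The result applies to compact sets with convex $m$-dimensional projections. In affine dimension at least $2m$ it excludes an embedding in $R^{2m-2}$, whereas the sphere found in Ref. [10] excludes only $R^{m-1}$. It also extends the van Kampen–Flores theorem from skeleta of polytopes [12, Chap. 11] to closures of skeleta of arbitrary compact convex sets.

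## 2 Preliminaries

Let $X$ be a real Banach space and let $A\subset X$ be closed and bounded, with at least two points. Let $Y$ be a normed space of dimension $m$, where $2\le m<\infty$. Let $C\subset Y$ be a pointed closed convex cone with dual cone $C^+$, and fix $e_0\in\operatorname{int}C$ with $\|e_0\|=1$. We write
$$K=\overline{\operatorname{conv}}\,A,\qquad n=\dim\operatorname{aff}A\le\infty,\qquad \mu=\min\{m,n\}.$$

For $F:X\to L(X,Y)$, the problem under study is
$$\text{(WVVI)}\qquad\text{find }a\in A\text{ with }F(a)(A-a)\cap-\operatorname{int}C=\emptyset .$$
Following Ref. [17], a point $a\in A$ is an *ε-solution* if $F(a)(A-a)\subset(Y\setminus-\operatorname{int}C)+\varepsilon B_Y$. Equivalently, $F(a)(A-a)$ misses
$$D_\varepsilon=\{y\in Y:\ y+\varepsilon B_Y\subset-\operatorname{int}C\}.$$
This set is open, does not contain $0$, and satisfies $D_\varepsilon-C\subset D_\varepsilon\subset -C$. Put $r_0=d(0,D_1)$. The error of the best scalarization of $T\in L(X,Y)$ at $a$ is
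$$\gamma(T,a)=\min_{c^*\in C^+,\ \|c^*\|=1}\ \sup_{x\in A}\langle c^*,T(a-x)\rangle .$$
The operator $T$ is cone convex-like on $A$ exactly when $T(A)+C$ is convex. We consider the following properties of $A$.

- **(S)** For every $F$ and $\varepsilon\ge0$, each ε-solution $a$ satisfies $\gamma(F(a),a)\le r_0\varepsilon$.
- **(S₀)** For every $F$, each solution $a$ satisfies $\gamma(F(a),a)=0$.
- **(H$_j$)** Any $j$ continuous affine functions that are simultaneously negative at some point of $K$ are simultaneously negative at some point of $A$.

Only the value $F(a)$ enters (S) and (S₀), so constant mappings suffice to test them.

We use the functional $\varphi(y)=\min\{t:\ y\in te_0-C\}$ of Ref. [11]. It is continuous and sublinear, and
$$\varphi(y+te_0)=\varphi(y)+t,\qquad -C=\{\varphi\le0\},\qquad-\operatorname{int}C=\{\varphi<0\}.$$

A *slice* of a set is a nonempty intersection of that set with an open half-space. By Choquet's lemma, the slices containing an extreme point of a compact convex set form a neighborhood base at that point. For a convex set $Q$ and $x\in Q$, let $V_x(Q)$ be the linear space of all $v$ such that $x\pm tv\in Q$ for some $t>0$. The *$s$-skeleton* of $Q$ is
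$$\operatorname{skel}_sQ=\{x\in Q:\ \dim V_x(Q)\le s\}.$$

Three known results will be used. The first is [17, Proposition 3.2], applied to $K$.

**Proposition 2.1** *If $a\in A$ and $T(K-a)\cap D_\varepsilon=\emptyset$, then $\gamma(T,a)\le r_0\varepsilon$.*

**Proposition 2.2** (see [6,16])

(i) *Let $X$ have the Radon–Nikodým property (RNP), and let $u:A\to R$ be lower semicontinuous and bounded below. Then there are $x^*\in X^*$ of arbitrarily small norm such that $u+x^*$ has a minimizer on $A$ to which every minimizing sequence converges.*

(ii) *If $X$ fails the RNP, then it contains a separable closed bounded convex set $K_0\ni0$ all of whose slices have diameter greater than $3$.*

**Proposition 2.3** (see [1,18]) *Let $Q\subset R^N$ be compact and convex. Let $\Sigma_j(Q)$ be the set of linear functionals whose set of maximizers on $Q$ has dimension at least $j$. For $j\le N$, this set is covered by countably many Lipschitz images of $R^{N-j}$.*

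## 3 Main results

We begin with the geometric meaning of (H$_j$). Low-dimensional faces play a similar role in Refs. [4,10].

**Proposition 3.1** *A compact set $A$ has (H$_{s+1}$) if and only if $\operatorname{skel}_sK\subset A$.*

*Proof* Let $\operatorname{skel}_sK\subset A$, and let the affine functions $f_0,\dots,f_s$ be negative at $p\in K$. On the compact convex set
$$\{z\in K:\ f_i(z)-f_0(z)=f_i(p)-f_0(p),\ i=1,\dots,s\},$$
$f_0$ attains its minimum at an extreme point $x$. Then $\dim V_x(K)\le s$, so $x\in A$, and $f_i(x)\le f_i(p)<0$ for all $i$.

Conversely, assume (H$_{s+1}$) and let $x\in\operatorname{skel}_sK$. Choose $\ell_1,\dots,\ell_s\in X^*$ that separate the points of $V_x(K)$, and put $\ell_0=-\sum_{i\ge1}\ell_i$. Then $x$ is an extreme point of
$$Q=\{z\in K:\ \ell_i(z-x)=0\text{ for all }i\}.$$
Given a neighborhood of $x$, choose $w\in X^*$ and $\alpha<w(x)$ such that it contains $Q\cap\{w\ge\alpha\}$. For each natural number $j$, (H$_{s+1}$) gives $z_j\in A$ with
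$$j\,\ell_i(z_j-x)<w(z_j)-\alpha,\qquad i=0,\dots,s.$$
Since $\sum_{i=0}^s\ell_i=0$ and $w$ is bounded on $A$, we get $w(z_j)>\alpha$ and $\ell_i(z_j-x)\to0$. A cluster point of $(z_j)$ lies in $A\cap Q\cap\{w\ge\alpha\}$. Hence $x\in\overline A=A$. □

Next comes the sufficient condition for (S).

**Proposition 3.2** *Consider the property*
$$\overline{T(A)+C}\ \text{ is convex for every }T\in L(X,Y).\tag{1}$$
*Then (H$_m$) implies (1), and (1) implies (S). Moreover, (H$_\mu$) implies (S).*

*Proof* Assume (H$_m$). Let $C_0\subset C$ be the cone generated by a basis of $Y$ contained in $C$. For $p\in K$ and $c\in\operatorname{int}C_0$, the condition $Tx\in Tp+c-\operatorname{int}C_0$ consists of $m$ strict affine inequalities. It holds at $p$, and hence at a point of $A$. Letting $c\to0$ gives $T(K)\subset\overline{T(A)+C}$, which is equivalent to the convexity of the latter set.

Now let $a$ be an ε-solution and put $T=F(a)$. By Proposition 2.1, it suffices to exclude a point $p\in K$ with $T(p-a)\in D_\varepsilon$. Suppose that $p$ is such a point.

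Under (1), the openness of $D_\varepsilon$ gives $x\in A$ and $c\in C$ with $T(x-a)+c\in D_\varepsilon$. Then $T(x-a)\in D_\varepsilon$, a contradiction.

It remains to treat (H$_n$) with $n<m$. In this case $A$ is compact and, by Proposition 3.1, contains the relative boundary of $K$. Since $p\ne a$, we have $x=a+\lambda(p-a)\in A$ for some $\lambda\ge1$. Again $T(x-a)\in D_\varepsilon$. □

For the converse, a failure of (H$_\mu$) must be detected by a cone whose vertex is a feasible point. The following lemma does this with a narrow cone, in the spirit of the drop theorem (see [15]).

**Lemma 3.1** *Suppose that $A$ fails (H$_\mu$). Then there are $T\in L(X,Y)$, $a_0\in A$ and $\delta>0$ such that, with $u(x)=\varphi(T(x-a_0))$,*
$$a\in A,\ u(a)<\delta\quad\Longrightarrow\quad\varphi(T(p-a))<-\delta\ \text{ for some }p\in K.\tag{2}$$

*Proof* There are $P\in L(X,R^\mu)$ and an open orthant $W=\{y:\ y_i<\alpha_i\text{ for all }i\}$ that meets $P(K)$ and misses $P(A)$. After we lower the $\alpha_i$ slightly, both facts persist under small perturbations of $P$, because $A$ is bounded. Since $n\ge\mu$, we may thus assume that $P(\operatorname{aff}A)=R^\mu$.

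Put $S=\overline{P(A)}$ and $Q=\operatorname{conv}S=\overline{P(K)}$. The set $Q$ is compact and has interior points, and $W\cap S=\emptyset$. Moving from a point of $W\cap Q$ in the direction $-(1,\dots,1)$, we reach a point $b\in W\cap\partial Q$. Let $g\ne0$ be a linear functional that attains its maximum over $Q$ at $b$. Choose $a_0\in A$ such that $y_0=Pa_0$ satisfies $g(y_0)<g(b)$.

Let $q\in Q$ be near $b$. If $t\ge1$ and $y_0+t(q-y_0)\in Q$, then
$$t\le\frac{g(b)-g(y_0)}{g(q)-g(y_0)},$$
so this point is also near $b$ and lies in $W$. Hence there is an open ball $O\subset\operatorname{int}Q$ such that
$$y_0+t(q-y_0)\notin S\qquad\text{for all }q\in O,\ t\ge1.\tag{3}$$

Let $Y'\ni e_0$ be a $\mu$-dimensional subspace of $Y$. The cone $C\cap Y'$ has a compact base, so a linear isomorphism can make it arbitrarily narrow. Choose an isomorphism $J:R^\mu\to Y'$ with
$$\Gamma:=J^{-1}(-C\cap Y')\subset R_+(O-y_0),$$
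and put $T=JP$. Since $Y'$ meets $\operatorname{int}C$, the cone $\Gamma$ has interior points and $J(\operatorname{int}\Gamma)\subset-\operatorname{int}C$.

Let $y\in S\cap(y_0+\Gamma)$. By (3), $y=y_0+t(q-y_0)$ with $q\in O$ and $0\le t<1$. If $t>0$, then $y\in\operatorname{int}Q$. If $t=0$, then $y+\operatorname{int}\Gamma$ meets $O$. In both cases $y+\operatorname{int}\Gamma$ meets $Q$. Thus the continuous function
$$\psi(y)=\min_{z\in Q}\varphi(J(z-y))$$
is negative on $\{y\in S:\ \varphi(J(y-y_0))\le0\}$. By compactness, there is $\delta>0$ such that $\psi<-\delta$ on $\{y\in S:\ \varphi(J(y-y_0))<\delta\}$. Since $P(K)$ is dense in $Q$, (2) follows. □

**Theorem 3.1** *For a closed bounded set $A$, the following are equivalent.*

(i) *$A$ has (S).*

(ii) *For every $T\in L(X,Y)$ and $\eta>0$, there is $\varepsilon>0$ such that every ε-solution $a$ for $F\equiv T$ satisfies $\gamma(T,a)\le\eta$.*

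(iii) *$A$ has (H$_\mu$).*

*If $n\ge m$, they are also equivalent to (1).*

*Proof* Clearly (i) implies (ii). By Proposition 3.2, it remains to prove that (ii) implies (iii). Suppose that (iii) fails, and take $T,a_0,\delta,u$ from Lemma 3.1. For $0<\varepsilon<\delta$, choose $a\in A$ with $u(a)\le\inf_Au+\varepsilon$. By sublinearity,
$$\varphi(T(x-a))\ge u(x)-u(a)\qquad\text{for all }x\in A.\tag{4}$$
Thus $T(x-a)+\varepsilon e_0\notin-\operatorname{int}C$ for all $x\in A$, and $a$ is an ε-solution.

Since $\inf_Au\le u(a_0)=0$, (2) gives $p\in K$ with $T(a-p)\in\delta e_0+C$. Hence
$$\gamma(T,a)\ge\delta\min\{\langle c^*,e_0\rangle:\ c^*\in C^+,\ \|c^*\|=1\}>0.$$
This bound does not depend on $\varepsilon$, so (ii) fails. □

If $A$ is compact, the same proof works with $\varepsilon=0$, and $T(A)+C$ is closed. Together with Proposition 3.1, this gives the following.

**Corollary 3.1** *For compact $A$, each of (S) and (S₀) is equivalent to $\operatorname{skel}_{\mu-1}K\subset A$. If also $n\ge m$, each is equivalent to the cone convex-likeness on $A$ of every $T\in L(X,Y)$.*

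**Remark** For compact $A$, this also settles the case of a pointed cone with interior in an infinite-dimensional Banach space $Y$. Property (S₀) passes to the finite-dimensional subspaces of $Y$ containing $e_0$, so it implies (H$_j$) for every finite $j\le n$. If $n=\infty$, then $A$ is weakly dense in $K$, and so $A$ is convex. If $n<\infty$, then $A$ contains the relative boundary of $K$. Conversely, either condition gives (S), by [17, Proposition 3.2] and the last step in the proof of Proposition 3.2 above.

Without compactness, there may be too few exact solutions to detect a failure of (S). The next lemma adapts to operators of rank at most $m$ the construction by Huff and Morris [13] of closed bounded sets without support points.

**Lemma 3.2** *Let $X$ fail the RNP. Then there are an infinite-dimensional closed subspace $X_0$, a nonempty bounded convex set $U$ open in $X_0$, and a locally finite sequence of closed sets $A_j\subset U$ with the following property. For every $T\in L(X,Y)$, each point of $T(U)$ belongs to $T(A_j)$ for all large $j$.*

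*Proof* Take $K_0$ from Proposition 2.2(ii), and let $X_0$ be its closed span. We first recall why no slice of $K_0$ is covered by finitely many closed balls of radius $1$.

Suppose that some slice is so covered. We may assume that it is a proper subset of $K_0$. Start with its complement in $K_0$, and add the intersections of the balls with $K_0$ one at a time, taking closed convex hulls. At some step we obtain
$$K_0=\overline{\operatorname{conv}}(K'\cup K''),$$
where $K'$ and $K''$ are nonempty, closed and convex, $K'\ne K_0$, and $\operatorname{diam}K''\le2$. Choose $x^*$ with $\beta:=\sup_{K_0}x^*-\sup_{K'}x^*>0$. Every point of the slice $\{x\in K_0:\ x^*(x)>\sup_{K_0}x^*-\tau\}$ is within $(\tau/\beta)\operatorname{diam}K_0$ of $K''$. For small $\tau$ this slice has diameter less than $3$, a contradiction.

Let $U=K_0+\{x\in X_0:\|x\|<1\}$. Let $(z_i)$ be dense in $X_0$, and put
$$E_j=\{z_1,\dots,z_j\},\qquad\lambda_j=1-2^{-j},\qquad\eta=\frac1{4(m+1)},$$
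$$A_j=\{x\in\lambda_j\overline U:\ d(x,E_j)\ge\eta\}.$$
These closed sets lie in $U$. They form a locally finite family, since the open ball of radius $\eta$ about $z_i$ misses $A_j$ for $j\ge i$.

Let $y\in T(U)$. Choose $\lambda\in[1/2,1)$ with $y\in T(\lambda U)$, and fix $j$ with $\lambda_j>\lambda$. The compact convex set $Q=\overline{T(\lambda U)}$ has dimension at most $m$. By the theorems of Minkowski and Carathéodory, $y=\theta q+(1-\theta)q'$, where $q$ is an extreme point of $Q$, $q'\in Q$ and $1/(m+1)\le\theta\le1$.

Let $\tau>0$, and fix $v'\in\lambda U$ with $\|Tv'-q'\|<\tau$. The set of $v\in\lambda U$ with $\|Tv-q\|<\tau$ contains a slice of $\lambda U$. It therefore contains a translate of $\lambda S$ for some slice $S$ of $K_0$. The corresponding points $x'=\theta v+(1-\theta)v'$ fill a translate of $\theta\lambda S$, and $\theta\lambda\ge2\eta$. Hence one of them satisfies
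$$x'\in\lambda U,\qquad d(x',E_j)>2\eta,\qquad\|Tx'-y\|<\tau .$$
The map $T:X_0\to T(X_0)$ is open. For small $\tau$ there is thus $z\in X_0$ with $Tz=y-Tx'$ and $\|z\|<\min\{\eta,\lambda_j-\lambda\}$. Then $x'+z\in A_j$ and $T(x'+z)=y$. □

**Theorem 3.2** *For any fixed $Y$ and $C$ as in Sect. 2, the following are equivalent.*

(i) *$X$ has the RNP.*

(ii) *Every closed bounded subset of $X$ with (S₀) has (S).*

(iii) *Every closed bounded discrete subset of $X$ with (S₀) is contained in a line.*

*Proof* Assume (i). We show that (S₀) implies (H$_\mu$), which gives (ii). Suppose that $A$ fails (H$_\mu$), and take $T,a_0,\delta,u$ from Lemma 3.1. By Proposition 2.2(i), there is $x^*$ with $\|x^*\|\operatorname{diam}A<\delta$ such that $u+x^*$ attains its minimum over $A$ at some point $a$. Put $T'x=Tx+x^*(x)e_0$. As in (4),
$$\varphi(T'(x-a))\ge u(x)-u(a)+x^*(x-a)\ge0\qquad\text{for all }x\in A,$$
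so $a$ is a solution for $F\equiv T'$. Also $u(a)\le x^*(a_0-a)<\delta$. The point $p$ given by (2) then satisfies $\varphi(T'(p-a))<0$. Hence $\gamma(T',a)>0$, and (S₀) fails.

To prove (iii), let $A$ be discrete with $n\ge2$. Apply Proposition 2.2(i) with $u=0$. Since the minimizer $a$ is isolated, there is $\tau>0$ with $x^*\ge x^*(a)+\tau$ on $A\setminus\{a\}$. The slab $\{x^*(a)<x^*<x^*(a)+\tau\}$ meets $K$ and misses $A$. Thus (H$_2$) fails, and so does (S₀).

Now let $X$ fail the RNP, and use Lemma 3.2. The set $A'=\bigcup_jA_j$ is closed, and $T(A')=T(U)$ for every $T$. Put $A=A'\cup(A'+v)$, where $v\in X_0$ is so long that an open slab separates the two pieces. Then $n\ge2$ and (H$_2$) fails, so (S) fails by Theorem 3.1.

On the other hand, $T(A)$ is open in $T(X_0)$ for every $T$. If $a\in A$, $p\in K$ and $T(p-a)\in-\operatorname{int}C$, then $Ta+tT(p-a)\in T(A)$ for small $t>0$, so $a$ is not a solution. By Proposition 2.1, $A$ has (S₀). Hence (ii) fails.

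Finally, let $N_j$ be a maximal $(1/j)$-separated subset of $A_j$. By local finiteness, $N=\bigcup_jN_j$ is closed and discrete. For every $T$, the set $T(N)$ is dense in the convex set $T(U)$. Thus $N$ is not contained in a line and satisfies (1). By Proposition 3.2 it has (S), so (iii) fails. □

We turn to the topology of compact sets with (S₀). The proof below applies the Borsuk–Ulam theorem to opposite faces, as Bajmóczy and Bárány [3] do, and uses a distance function as a constraint, as in Ref. [5]. Opposite faces of a general convex set may both have large dimension, so we first put the exposing functionals in general position.

**Theorem 3.3** *Let $A$ be compact with (S₀), let $2\le n\le\infty$, and let $k\ge0$ be an integer.*

(i) *If $A$ admits a continuous injection into $S^k$, then $k\ge\min\{n-1,\,2m-1\}$.*

(ii) *If some slice of $A$ admits a continuous injection into $S^k$, then $k\ge\min\{n-1,\,2m-2\}$.*

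*Proof* Put $s=\mu-1\ge1$. By Corollary 3.1 and Proposition 3.1, $A$ has (H$_{s+1}$). Suppose that the asserted inequality fails. Then $n\ge k+2$. Moreover, $k\le2s$ in case (i), and $k\le2s-1$ in case (ii).

*Step 1: setting.* We choose $w\in X^*$, nonconstant on $A$, and $\rho<\max_Aw$ so that $A_\rho=A\cap\{w\ge\rho\}$ admits a continuous injection $f$ into $S^k\subset R^{k+1}$. In case (i) we take $\rho<\min_Aw$. In case (ii) we take $\rho>\min_Aw$, with $A_\rho$ inside the given slice. Put
$$K_\rho=K\cap\{w\ge\rho\},\qquad G=K\cap\{w=\rho\}.$$
Thus $G=\emptyset$ in case (i). Let $M(\nu)$ be the set of maximizers of $\nu\in X^*$ on $K_\rho$.

Extend $f$ to a continuous map $\Phi_0$ from $K_\rho$ into the Euclidean unit ball $B^{k+1}$, and set
$$\Phi(x)=\frac{\Phi_0(x)}{1+d(x,A_\rho)}.$$
Then $|\Phi(x)|=1$ exactly when $x\in A_\rho$. Consequently,
$$x\in A_\rho,\quad y\in K_\rho,\quad\Phi(x)=\Phi(y)\quad\Longrightarrow\quad x=y.\tag{5}$$

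Since $n\ge k+2$, there is a linear map $\Lambda_0:R^{k+1}\to X^*$ such that $\Lambda_0\theta+tw$ is nonconstant on $A$ whenever $(\theta,t)\ne0$. It is then nonconstant on $K_\rho$, which contains a homothetic copy of $K$.

Consider $\ell\in X^*$ and linear $\Lambda:R^{k+1}\to X^*$ with $\|\ell\|\le1$ and $\|\Lambda-\Lambda_0\|\le1$. Fix $h>0$ so large that, for all such $\ell$ and $\Lambda$,
$$M(\ell+\Lambda\theta+hw)\cap G=\emptyset\qquad\text{for all }\theta\in B^{k+1}.\tag{6}$$
Let $\Theta$ be the boundary of $B^{k+1}\times[-h,h]$, a centrally symmetric $(k+1)$-sphere. For $\omega=(\theta,t)$, write
$$g(\omega)=\ell+\Lambda\theta+tw .$$

*Step 2: general position.* Fix $\eta\in(0,1)$. We claim that $\ell$ and $\Lambda$ can be chosen with $\|\ell\|<\eta$ and $\|\Lambda-\Lambda_0\|<\eta$ so that, for every $\omega\in\Theta$,
$$\text{one of the sets }M(g(\omega)),\ M(g(-\omega))\text{ lies within }\eta\text{ of }A_\rho.\tag{7}$$

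By compactness, there is a finite-dimensional subspace $Z\subset X^*$, containing $w$ and the range of $\Lambda_0$, such that any two points of $K$ that agree on $Z$ are within $\eta$ of each other. Let $L:X\to Z^*$ be the evaluation map, and put $Q=L(K_\rho)$. For $\nu\in Z$, the set $LM(\nu)$ is the face of $Q$ on which $\nu$ is maximal. Call this face *bad* if it is not contained in $L(A)$. If it is not bad, then $M(\nu)$ lies within $\eta$ of $A_\rho$, because $w\in Z$.

The compact set $L(A)$ has (H$_{s+1}$), so it contains $\operatorname{skel}_sL(K)$. For $z\in Q\setminus L(G)$ we have $V_z(Q)=V_z(L(K))$. For $z\in L(G)$, the first space has codimension at most one in the second. If a face is not contained in $L(G)$, then its points outside $L(G)$ are dense in it. It follows that:

- every bad face has dimension at least $s$;
- a bad face not contained in $L(G)$ has dimension at least $s+1$.

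Let $(\ell,\Lambda)$ range over $\Pi=Z\times L(R^{k+1},Z)$. We use the following count. Let $Q'\subset Z^*$ be compact and convex. Let $\Omega$ be a piecewise smooth set of dimension $d<i+j$, consisting of points $(\theta,t)$ with $\theta\ne0$. Then, for almost every $(\ell,\Lambda)\in\Pi$, no $\omega\in\Omega$ satisfies
$$(g(\omega),g(-\omega))\in\Sigma_i(Q')\times\Sigma_j(Q').\tag{8}$$
Indeed, where $\theta_r\ne0$, both $\ell$ and the $r$th column of $\Lambda$ are smooth functions of $g(\omega)$, $g(-\omega)$, $\omega$ and the other columns. By Proposition 2.3, the pairs allowing (8) are therefore covered by countably many Lipschitz images of subsets of a Euclidean space of dimension $\dim\Pi+d-i-j<\dim\Pi$.

We now show that, for almost every $(\ell,\Lambda)$ near $(0,\Lambda_0)$, the two faces $LM(g(\pm\omega))$ are never both bad.

- At the two points of $\Theta$ with $\theta=0$, both faces are singletons for almost every $\ell$. They are not bad, since $s\ge1$.
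- In case (i), two bad faces give (8) with $Q'=Q$ and $i=j=s+1$. This is excluded, because $k+1<2s+2$.
- In case (ii), suppose that the two bad faces are not both in $L(G)$. After replacing $\omega$ by $-\omega$ if necessary, we get (8) with $Q'=Q$, $i=s$ and $j=s+1$. This is excluded, because $k+1<2s+1$.
- In case (ii), suppose that both bad faces lie in $L(G)$. Then $|t|<h$ by (6), so $|\theta|=1$. Since $w$ is constant on $G$, these faces are the sets of maximizers of $\ell\pm\Lambda\theta$ on $L(G)$. We get (8) with $Q'=L(G)$, $\Omega=S^k\times\{0\}$ and $i=j=s$. This is excluded, because $k<2s$.

This proves (7).

*Step 3: a coincidence.* The mapping $\omega\mapsto M(g(\omega))$ is upper semicontinuous with nonempty compact convex values. By Cellina's approximate selection theorem [2], there are continuous maps $\sigma:\Theta\to K_\rho$ whose graphs lie in arbitrarily small neighborhoods of its graph. For each of them, the Borsuk–Ulam theorem gives $\omega$ with $\Phi(\sigma(\omega))=\Phi(\sigma(-\omega))$. By compactness, there are $\omega\in\Theta$ and
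$$x\in M(g(\omega)),\qquad y\in M(g(-\omega)),\qquad\Phi(x)=\Phi(y).$$
By (7) and symmetry, we may assume that $d(x,A_\rho)\le\eta$.

Let $\eta\to0$ and pass to a convergent subsequence. We obtain $x\in A_\rho$, $y\in K_\rho$ and $(\theta,t)\in\Theta$ with $\Phi(x)=\Phi(y)$, where $x$ maximizes and $y$ minimizes $\Lambda_0\theta+tw$ on $K_\rho$. This functional is nonconstant on $K_\rho$, so $x\ne y$. This contradicts (5). □

**Corollary 3.2** *Let $A$ be compact and homeomorphic to a subset of a $k$-dimensional topological manifold. If $n\ge k+2$ and $2m\ge k+3$, then for some constant $F$, (WVVI) has a solution $a$ with $\gamma(F(a),a)>0$.*

*Proof* By Milman's theorem, an extreme point of $K$ belongs to $A$. By Choquet's lemma, a slice of $A$ containing this point is mapped into one chart. Since $k<\min\{n-1,2m-2\}$, Theorem 3.3(ii) shows that (S₀) fails. □

Our last example shows that these bounds cannot be improved.

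**Example 3.1** Let $2\le n<\infty$ and $s=\mu-1$, and let $A$ be the $s$-skeleton of an $n$-simplex. It has (S) by Corollary 3.1. It lies in the boundary of the simplex, which is an $(n-1)$-sphere. Like every finite $s$-dimensional complex, it also embeds in $R^{2s+1}$. A small slice at a vertex lies in a cone over an $(s-1)$-dimensional complex, and so embeds in $R^{2s}$. Hence both bounds of Theorem 3.3 are attained for every $m$ and every finite $n\ge2$.

Next let $A=S^{m-1}\times S^{m-1}\subset R^{2m}$. Then $K$ is a product of two balls and $\operatorname{skel}_{m-1}K=A$, so $A$ has (S). This set is a manifold of dimension $k=2m-2$ with $n=k+2$. Thus the condition $2m\ge k+3$ in Corollary 3.2 cannot be weakened.

**Remark** In Theorem 3.3, "compact" cannot be replaced by "closed and bounded" in any space without the RNP. The set $N$ in the proof of Theorem 3.2 has (S), is countable and discrete, and therefore embeds in $S^1$. Its affine dimension is infinite, since it is infinite, closed, bounded and discrete. We do not know whether the replacement is possible in spaces with the RNP.
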